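\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\HK}{\mathcal{H}_K}
\newcommand{\lev}{\mathcal{N}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\n}{\mathbf{n}}

\begin{document}
\title{\bf Sharp Limits for Learning Hamiltonians from\\ Randomly Sampled Vector Fields}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The optimal convergence exponent is determined for the recovery of an $s$-smooth Hamiltonian with $d$ degrees of freedom from $N$ random observations of its vector field, at every noise level up to one. The exponent depends on whether the sampling density is known. From exact observations, the Hamiltonian can be learned at the rate $N^{-s/2d}$ if the density is known. If it is unknown, the rate is $N^{-(s-1)/2d}$, the same as for the vector field, even when the density is nearly uniform. With noise of fixed size, a gap remains exactly when $s<1+\sqrt d$. The lower bound uses the unknown density to imitate a Hamiltonian that is flat at all the sample points. The best exponent of the structure-preserving kernel estimator of Hu, Ortega, and Yin is also found, over all kernels and regularization parameters that satisfy a mild stability condition. With fixed noise, it is suboptimal exactly when $d\ge2$ and $s>2$. A combination of two such estimators is shown to be optimal.
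\end{abstract}

\tableofcontents

\section{Introduction}

A Hamiltonian function $H$ on $\R^{2d}$ generates the dynamics $\dot\z=X_H(\z):=J\nabla H(\z)$, where $J$ is the canonical symplectic matrix. Suppose that the vector field is measured at independent random states,
\begin{equation}\label{data}
\mathbf X^{(i)}=J\nabla H(\Z^{(i)})+\sigma J\varepsilon^{(i)},\qquad i=1,\dots,N.
\end{equation}
Hu, Ortega, and Yin \cite{HOY} recover $H$ with the {\bf structure-preserving kernel estimator}
\begin{equation}\label{krr}
\widehat h_{\lambda,N}:=\mathop{\arg\min}_{h\in\HK}\ \frac1N\sum_{i=1}^N\big|X_h(\Z^{(i)})-\mathbf X^{(i)}\big|^2+\lambda\|h\|_{\HK}^2,
\end{equation}
where $\HK$ is the reproducing kernel Hilbert space (RKHS) of a Mercer kernel $K\in C_b^3$. The estimator does not use the distribution of the states. Under a source condition, and for $\lambda\propto N^{-\alpha}$ with $\alpha<1/3$ (or $\alpha<1/2$ under coercivity), they prove polynomial convergence in the RKHS norm. Since this norm controls both values and gradients, they obtain a single rate for $H$ and for $X_H$.

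One would expect a faster rate for $H$. It is a primitive of the observed field, and integration should gain a derivative. {\it This paper determines how much of that gain is available, both to the estimator \eqref{krr} and to any estimator at all.}

\paragraph{Conventions and main results.}
Put $D=2d$ and $\Omega=[0,1]^D$, and fix $s>1$. Let $\mathcal F_s$ be the unit ball of the H\"older space $C^s(\Omega)$; for integer $s$, the derivatives of order $s-1$ are required to be Lipschitz. The states $\Z^{(i)}$ are IID with a density $\rho$ in the class $\mathcal P$ of probability densities on $\Omega$ with $\frac12\le\rho\le2$. The $\varepsilon^{(i)}$ are IID standard Gaussian vectors, independent of the states, so the factor $J$ in front of them is only a convenience. The noise level $\sigma\in[0,1]$ is known and may depend on $N$.

The data do not determine the additive constant of $H$, so we use the loss $\|g\|_\circ:=\inf_{c\in\R}\|g-c\|_{L^2(\Omega)}$. With $\mathcal R(\widehat H,\rho):=\sup_{H\in\mathcal F_s}(\E\|\widehat H-H\|_\circ^2)^{1/2}$, the minimax risks are
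\[
\mathcal R_N^{\rm unknown}:=\inf_{\widehat H}\sup_{\rho\in\mathcal P}\mathcal R(\widehat H,\rho),\qquad
\mathcal R_N^{\rm known}:=\sup_{\rho\in\mathcal P}\inf_{\widehat H}\mathcal R(\widehat H,\rho).
\]
Throughout, $N$ is large, and the positive constants $c,C$ do not depend on $N$, $\sigma$, $H$, or $\rho$.

\begin{theorem}[{\bf Minimax exponents}]\label{main}
For all $d\ge1$ and $s>1$, uniformly in $\sigma\in[0,1]$,
\begin{align*}
\mathcal R_N^{\rm unknown}&=N^{o(1)}\Big[(\sigma^2/N)^{\frac{s}{2s+2d-2}}+N^{-\frac{s-1}{2d}}\Big],\\
\mathcal R_N^{\rm known}&=N^{o(1)}\Big[(\sigma^2/N)^{\frac{s}{2s+2d-2}}+N^{-\frac{s}{2d}}\Big].
\end{align*}
\end{theorem}

The paper contains three groups of results.
\begin{enumerate}[leftmargin=*]
\item Section \ref{upper} proves the upper bounds. For an unknown density, the optimal estimator takes its low frequencies from a barely regularized solution of \eqref{krr} and its high frequencies from a more regularized one.

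\item Section \ref{lower} proves the lower bounds. The main one is the term $N^{-(s-1)/2d}$ (Theorem \ref{hidden}). It holds for exact observations, the setting of most experiments in \cite{HOY}, and for densities arbitrarily close to uniform. In that setting the Hamiltonian is as hard to learn as its vector field. With fixed noise, this term dominates precisely when $(s-1)^2<d$.

\item Section \ref{barrier} shows that, with fixed noise, the error of \eqref{krr} is at least of order $N^{-(s-1)/(2s+2d-4)}$, whatever the kernel (Theorem \ref{allkernels}). The only hypothesis is a stability condition. It covers all the regularization schedules analyzed in \cite{HOY}, as well as the Gaussian process posterior mean.
\end{enumerate}
Together they give the following exact exponents $e$ in the rate $N^{-e+o(1)}$.
\[
\renewcommand{\arraystretch}{1.6}
\begin{array}{l|c|c}
&\sigma=0&\text{fixed }\sigma>0\\\hline
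\text{best estimator, $\rho$ known}&\frac{s}{2d}&\frac{s}{2s+2d-2}\\
\text{best estimator, $\rho$ unknown}&\frac{s-1}{2d}&\min\big\{\frac{s}{2s+2d-2},\frac{s-1}{2d}\big\}\\
\text{best stable estimator \eqref{krr}}&\frac{s-1}{2d}&\min\big\{\frac{s-1}{2s+2d-4},\frac{s-1}{2d}\big\}
\end{array}
\]
The three entries of the last column are all different when $2<s<1+\sqrt d$.

\paragraph{Comparison with earlier work.}
The bounds in \cite{HOY}, and their extension to trajectory data in \cite{HMOV}, are upper bounds under source conditions. Blanchard and M\"ucke \cite{BM} give minimax rates for statistical inverse problems, with classes and norms defined through the covariance operator of the design. Here the class and the loss are fixed independently of the design, so our exponents are not directly comparable with the source-condition ones. Brogat-Motte et al.\ \cite{BBMR} prove upper bounds for kernel methods that observe function values as well as derivatives.

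The closest result to Theorem \ref{hidden} that we know is due to Holzmann and Meister \cite{HM}. They estimate the integral of a $\beta$-smooth regression function on $\R^D$, under an unknown design density, at the rate $N^{-1/2}+N^{-\beta/D}$. They show that the second term is necessary on a grid. They also point out \cite[Remark 5]{HM} that this argument fails for random designs, because the alternative function may not depend on the sample. Our construction removes that obstacle.

The importance of knowing the design goes back to Robins and Ritov \cite{RR}. Priors that correlate the density with the regression function were used by Robins et al.\ \cite{RTLV}, and Aronow and Lopatto \cite{AL} match density-weighted moments in variance estimation. We borrow this general idea, but two features of our problem require more. First, the perturbations cannot be confined to independent cells, because a gradient supported in one cell produces no energy difference outside it. Second, without noise, entire distributions of the responses have to be matched. We match them exactly with a signed measure, and then prove that this measure is positive. The positivity proof is the induction used for polymer models and for the Lov\'asz local lemma \cite{Dob,SS}.

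Theorem \ref{allkernels} is a statistical relative of an observation of Babu\v ska and Osborn \cite{BO}: for elliptic equations with rough coefficients, finite elements need not converge faster in $L^2$ than in energy. The upper bounds use standard tools, namely undersmoothing and control variates.

\section{The kernel estimator and its stability}\label{prelim}

\subsection{Cosine expansions}
For $k\in\mathbb N_0^D$, let $\phi_k$ be the function $\prod_j\cos(\pi k_jz_j)$, normalized in $L^2(\Omega)$. These are the Neumann eigenfunctions of the cube. For $k\ne0$, the fields $v_k:=\nabla\phi_k/(\pi|k|)$ are orthonormal and satisfy $|v_k|\le2^d$. For $g\in W^{1,2}(\Omega)$, put
\[
\ell_k(g):=\int_\Omega v_k\cdot\nabla g=\pi|k|\int_\Omega\phi_kg .
\]
Writing $\|\cdot\|_2$ for the norm of $L^2(\Omega)$, we have
\begin{equation}\label{parseval}
\|g\|_\circ^2=\sum_{k\ne0}\frac{\ell_k(g)^2}{\pi^2|k|^2},\qquad \|\nabla g\|_2^2=\sum_{k\neq0}\ell_k(g)^2.
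\end{equation}
For $0<b\le1$, let $\Pi_b$ be the orthogonal projection onto the span of the $\phi_k$ with $|k|\le1/b$. Then
\begin{equation}\label{proj}
\|g-\Pi_bg\|_\circ\le b\|\nabla g\|_2,\qquad \sum_{0<|k|\le1/b}|k|^{-2}\le Cb^{2-D}\log(2/b).
\end{equation}

\subsection{Variational form of the estimator}
All kernels are Mercer kernels in $C_b^3(\R^D\times\R^D)$, and $\lambda>0$. By the differential reproducing property \cite[Theorem 2.7]{HOY}, $\HK$ embeds in $C_b^1$. Let $\langle u,v\rangle_N:=\frac1N\sum_iu(\Z^{(i)})\cdot v(\Z^{(i)})$, and define on $\HK$
\begin{gather*}
E_N(g,h):=\langle\nabla g,\nabla h\rangle_N+\lambda\langle g,h\rangle_{\HK},\qquad
E_\rho(g,h):=\int_\Omega\rho\,\nabla g\cdot\nabla h+\lambda\langle g,h\rangle_{\HK},\\
\|g\|_\lambda^2:=\|\nabla g\|_2^2+\lambda\|g\|_{\HK}^2 .
\end{gather*}
The dual norm is denoted by $\|\cdot\|_{\lambda,*}$. Note that $\|\ell_k\|_{\lambda,*}\le1$ and $\|g\|_\lambda^2\le2E_\rho(g,g)$.

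For a bounded field $v$, define the {\bf empirical fit} $S_Nv$, the {\bf population fit} $S_\rho v$, and the {\bf noise term} $\zeta_N$ as the elements of $\HK$ such that, for all $g\in\HK$,
\begin{gather*}
E_N(S_Nv,g)=\langle v,\nabla g\rangle_N,\qquad E_\rho(S_\rho v,g)=\int_\Omega\rho\,v\cdot\nabla g,\\
E_N(\zeta_N,g)=\frac1N\sum_i\varepsilon^{(i)}\cdot\nabla g(\Z^{(i)}).
\end{gather*}
Since $J$ is orthogonal, $\widehat h_{\lambda,N}=S_N\nabla H+\sigma\zeta_N$. The noise is centered given the states, so
\begin{equation}\label{biasvar}
\E\|\widehat h_{\lambda,N}-H\|_\circ^2=\E\|S_N\nabla H-H\|_\circ^2+\sigma^2\,\E\|\zeta_N\|_\circ^2.
\end{equation}

\begin{definition}[{\bf Leverage and stability}]
The leverage of $(K,\lambda)$ is
\[
\lev=\lev(K,\lambda):=\sup\{|\nabla g(\z)|^2:\ \z\in\Omega,\ \|g\|_\lambda\le1\}.
\]
A deterministic sequence $(K_N,\lambda_N)$ is stable if $\lev(K_N,\lambda_N)=o(N/\log N)$.
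\end{definition}

\begin{lemma}\label{leverage}
Fix $K$ and let $\lambda\le1$. Then $\lev\le C\lambda^{-D/(D+1)}$. If restriction maps $\HK$ boundedly into $W^{r,2}(\Omega)$ for an integer $r\ge d+2$, then $\lev\le C\lambda^{-D/(2r-2)}$.
\end{lemma}
\begin{proof}
Let $Q\subset\Omega$ be a cube of side $b\le1$ containing $\z$. The differential reproducing property and $K\in C_b^3$ give $|\nabla g(\z)-\nabla g(\z')|^2\le C|\z-\z'|\|g\|_{\HK}^2$. Averaging over $\z'\in Q$ yields
\[
|\nabla g(\z)|^2\le Cb^{-D}\big(\|\nabla g\|_2^2+b^{D+1}\|g\|_{\HK}^2\big).
\]
Choose $b^{D+1}=\lambda$. In the second case, the scaled Sobolev inequality for $\nabla g\in W^{r-1,2}(Q)$ gives the same bound with $b^{2r-2}$ in place of $b^{D+1}$.
\end{proof}

For every fixed kernel, the schedule $\lambda\propto N^{-\alpha}$ is therefore stable when $\alpha<1+1/D$. This includes $\lambda=\sigma^2/N$ with fixed $\sigma>0$, which gives the Gaussian process posterior mean. For the Gaussian kernel, whose RKHS embeds in every $C_b^r$, all values of $\alpha$ are stable.

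\begin{lemma}[{\bf Sampling estimates}]\label{sampling}
Let $\mathcal E$ be the event that $E_N(g,g)\ge\frac14\|g\|_\lambda^2$ for all $g\in\HK$. With constants that depend only on $d$, the following hold.
\begin{description}
\item[(i)] $\PP(\mathcal E^c)\le C(1+\lev)e^{-cN/\lev}$.
\item[(ii)] $\E[1_{\mathcal E}\|S_Nv-S_\rho v\|_\lambda^2]\le C\|v\|_2^2\,\lev/N$.
\item[(iii)] $\E[1_{\mathcal E}\|\zeta_N\|_\lambda^2]\le C\lev/N$ and $\E[1_{\mathcal E}\,\ell_k(\zeta_N)^2]\le4/N$.
\item[(iv)] $\E[\ell_k(S_Nv)^2]\le N\|v\|_\infty^2\,\E[\ell_k(\zeta_N)^2]$, and $\E[\ell_k(\zeta_N)^2]$ is nonincreasing in $\lambda$.
\end{description}
\end{lemma}
The proof is in Appendix \ref{pf-sampling}.

\section{Upper bounds and a two-scale kernel estimator}\label{upper}

In this section, $K$ is the Sobolev kernel with $\HK=W^{r,2}(\R^D)$, for an integer $r\ge\max\{s,d+2\}$. Write $\widehat h_b$ for the estimator \eqref{krr} with $\lambda=b^{2r-2}$, and put $a:=(\log^2N/N)^{1/D}$.

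\begin{proposition}[{\bf Error at a single scale}]\label{single}
Let $a\le b\le1$, $\lambda=b^{2r-2}$, $H\in\mathcal F_s$, and $\rho\in\mathcal P$. Then
\begin{equation}\label{three}
\E\|\nabla(S_N\nabla H-H)\|_2^2\le Cb^{2s-2},\qquad \E\|\nabla\zeta_N\|_2^2\le\frac{C}{Nb^D},\qquad \E[\ell_k(\zeta_N)^2]\le\frac CN.
\end{equation}
Consequently, $\mathcal R(\widehat h_b,\rho)^2\le C\big(b^{2s-2}+\sigma^2b^{2-D}N^{-1}\log N\big)$.
\end{proposition}

The proof is in Appendix \ref{pf-single}. Taking $b=a$ when $\sigma=0$, and $b=\max\{a,N^{-1/(2s+D-4)}\}$ when $\sigma>0$, gives the upper bounds in the last row of the table. The bias is of order $b^{s-1}$ rather than $b^s$. It can be reduced by estimating the low frequencies separately.

\begin{theorem}[{\bf Optimal estimators}]\label{twoscale}
Let $b:=\max\{a,(\sigma^2/N)^{1/(2s+D-2)}\}$.
\begin{description}
\item[(i)] The estimator $\widehat H:=\widehat h_b+\Pi_b(\widehat h_a-\widehat h_b)$, which does not use $\rho$, satisfies, for all $H\in\mathcal F_s$ and $\rho\in\mathcal P$,
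\[
\E\|\widehat H-H\|_\circ^2\le C(a^{2s-2}+b^{2s}\log N),\qquad \E\|X_{\widehat H}-X_H\|_2^2\le Cb^{2s-2}.
\]
\item[(ii)] If $\rho$ is known, there is an estimator with $\mathcal R(\widehat H,\rho)^2\le Cb^{2s}\log N$.
\end{description}
\end{theorem}
\begin{proof}
We have $\sigma^2/N\le b^{2s+D-2}$ and $1/N\le b^D$. Hence \eqref{three} gives $\E\|\nabla(\widehat h_b-H)\|_2^2\le Cb^{2s-2}$.

{\bf (i)} Write $\widehat H-H=\Pi_b(\widehat h_a-H)+(I-\Pi_b)(\widehat h_b-H)$. By \eqref{parseval}, \eqref{proj}, and \eqref{three},
\[
\E\|\widehat H-H\|_\circ^2\le Ca^{2s-2}+\frac{C\sigma^2}N\sum_{0<|k|\le1/b}|k|^{-2}+Cb^{2s}\le C(a^{2s-2}+b^{2s}\log N).
\]
In the same way, $\E\|\nabla(\widehat H-H)\|_2^2\le C(a^{2s-2}+\sigma^2b^{-D}/N+b^{2s-2})\le Cb^{2s-2}$.

{\bf (ii)} At the cost of a constant, we may use two independent samples of size $N$. Compute $\widehat h_b$ from the first, and from the second compute
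\[
\widehat\ell_k:=\frac1N\sum_i\frac{v_k(\Z^{(i)})}{\rho(\Z^{(i)})}\cdot\big(J^\top\mathbf X^{(i)}-\nabla\widehat h_b(\Z^{(i)})\big).
\]
Given the first sample, $\widehat\ell_k$ is unbiased for $\ell_k(H-\widehat h_b)$. Its conditional variance is at most $C(\sigma^2+\|\nabla(H-\widehat h_b)\|_2^2)/N$, which has expectation at most $Cb^{2s+D-2}$. By \eqref{parseval} and \eqref{proj}, the estimator $\widehat h_b+\sum_{0<|k|\le1/b}\widehat\ell_k\phi_k/(\pi|k|)$ has the stated risk.
\end{proof}

\section{Minimax lower bounds}\label{lower}

\subsection{Known sampling density}
The first bound is a routine use of Assouad's lemma, given in Appendix \ref{pf-assouad}.

\begin{proposition}\label{classical}
Let $\rho=1$ and $b_0:=\max\{N^{-1/D},(\sigma^2/N)^{1/(2s+D-2)}\}$. Every estimator of $H$ satisfies $\mathcal R(\widehat H,1)\ge cb_0^s$. Every estimator $\widehat X$ of the vector field satisfies $\sup_{H\in\mathcal F_s}\E\|\widehat X-X_H\|_2^2\ge cb_0^{2s-2}$.
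\end{proposition}

\subsection{Unknown sampling density}
In the next statement, $\|\cdot\|_{C^0}$ is the supremum norm.

\begin{theorem}[{\bf An unknown density costs one derivative}]\label{hidden}
Let $m\ge1$ be an integer, $0\le\theta<1/m$, and $0<\delta_0\le\frac12$. There is $c>0$ such that the following holds for all large $N$ and all $\sigma\ge0$. For every estimator $\widehat H$, there are $H\in\mathcal F_s$ and a density with $\|\rho-1\|_{C^\theta}\le\delta_0$ for which
\[
\PP\Big(\|\widehat H-H\|_\circ\ge\frac{c}{\log N}\,N^{-(1+\frac1m)\frac{s-1+m\theta}{2d}}\Big)\ge\frac13 .
\]
\end{theorem}

Taking $\theta=0$ and $m$ arbitrarily large gives $\mathcal R_N^{\rm unknown}\ge N^{-(s-1)/2d-o(1)}$. Together with Proposition \ref{classical} and Theorem \ref{twoscale}, this proves Theorem \ref{main}.

The idea is as follows. If the Hamiltonian could be chosen after the states, we could add to it a staircase that climbs across $\Omega$ but is flat at every state. The data would not change. In fact the Hamiltonian must be chosen first, but it may depend on $\rho$. We arrange this dependence so that its conditional law given the states is exactly the law that the staircase would have produced. In the rest of the section, constants may depend on $d,s,m,\theta,\delta_0$.

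\paragraph{The random density.}
Let $L:=\lceil C_0N^{(m+1)/(mD)}\rceil$, $\tau:=1/L$, and $\Lambda:=\{0,\dots,L\}^D$. Fix a nonnegative $\chi\in C_c^\infty((-1,1)^D)$ whose integer translates sum to one. Put $\chi_k(\z):=\chi(\z/\tau-k)$, so that $\sum_{k\in\Lambda}\chi_k=1$ on $\Omega$. For $\delta:=c_1\tau^\theta$ and $t\in[1-\delta,1+\delta]^\Lambda$, define
\[
M(t):=\int_\Omega\sum_kt_k\chi_k,\qquad \rho_t:=\frac1{M(t)}\sum_kt_k\chi_k .
\]
We have $|\rho_t-1|\le C\delta$ and $|\nabla\rho_t|\le C\delta/\tau$. Hence $\|\rho_t-1\|_{C^\theta}\le\delta_0$ for a small constant $c_1\le\frac12$.

Draw $t$ with density proportional to $M(t)^N$. Given $t$, draw IID pairs $(I_i,\Z^{(i)})\in\Lambda\times\Omega$ with density $(k,\z)\mapsto t_k\chi_k(\z)/M(t)$. The states then have density $\rho_t$. Let $\mathcal D$ be the list of these pairs, and let $\n=(n_k)_{k\in\Lambda}$ be the counts $n_k:=\#\{i:I_i=k\}$. The joint density of $(t,\mathcal D)$ is proportional to $\prod_kt_k^{n_k}\prod_i\chi_{I_i}(\Z^{(i)})$. Therefore
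\begin{equation}\label{posterior}
\text{given $\mathcal D$, the $t_k$ are independent, with densities proportional to $t_k^{n_k}$.}
\end{equation}
Define the windows $B_k:=\{l\in\Lambda:|l-k|_\infty\le3m\}$. Call $\n$ {\bf sparse} if $\sum_{l\in B_k}n_l\le m$ for all $k$. For $C_0$ large, a union bound gives
\begin{equation}\label{sparse}
\PP(\n\text{ is not sparse})\le|\Lambda|(CN\tau^D)^{m+1}\le CN^{m+1}\tau^{mD}\le\tfrac1{20}.
\end{equation}

The first lemma builds the staircase from local information. The second constructs functions of $t$ whose conditional expectations are prescribed polynomials in the counts. They are proved in Appendices \ref{pf-stair} and \ref{pf-dual}.

\begin{lemma}[{\bf Local staircase}]\label{stair}
There are functions $\gamma_k$ of $(n_l)_{l\in B_k}$, with $|\gamma_k|\le3m+1$, such that whenever $\n$ is sparse, the function $G_{\n}:=\sum_k(k_1+\gamma_k(\n))\chi_k$ satisfies $\nabla G_{\n}(\Z^{(i)})=0$ for all $i$.
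\end{lemma}

\begin{lemma}[{\bf Dual functionals}]\label{dual}
There are linear functionals $W_t$ on the real polynomials in $x=(x_k)_{k\in\Lambda}$, depending continuously on $t$, with the following properties.
\begin{description}
\item[(i)] $W_t(1)=1$, and $W_t(PQ)=W_t(P)W_t(Q)$ if $P$ and $Q$ involve disjoint sets of variables.
\item[(ii)] $|W_t(x^\alpha)|\le(C/\delta)^{|\alpha|}$ for every multi-index $\alpha$.
\item[(iii)] If $\n$ is sparse, then $\E[W_t(P)\mid\mathcal D]=P(\n)$ for every polynomial $P$.
\end{description}
\end{lemma}

\paragraph{The random Hamiltonian.}
Let $q(y):=\frac12e^{-|y|}$ and $\eta:=c_2\delta^m$, where $0<c_2\le1$. For $y\in\R$, let $f_k(x;y)$ be the polynomial of total degree at most $m$ in $(x_l)_{l\in B_k}$ such that
\begin{equation}\label{interp}
1+f_k(\n;y)=\frac{q(y-\eta\gamma_k(\n))}{q(y)}\qquad\text{for all $\n\in\mathbb N_0^{B_k}$ with $\textstyle\sum_ln_l\le m$.}
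\end{equation}
It exists and is unique by Newton's interpolation formula, and its coefficients are linear in the prescribed values. The right-hand side of \eqref{interp} is $1+O(\eta)$ uniformly in $y$, and it integrates to one against $q$. Consequently, the sum of the absolute values of the coefficients of $f_k(\cdot\,;y)$ is at most $C\eta$, and
\begin{equation}\label{centered}
\int f_k(x;y)\,q(y)\,\mathrm dy=0\quad\text{identically in $x$.}
\end{equation}
For $\xi\in\R^\Lambda$, define
\[
Q_t(\xi):=W_t\Big(\prod_{k\in\Lambda}\big(1+f_k(x;\xi_k)\big)\Big)\prod_{k\in\Lambda}q(\xi_k).
\]
The functional $W_t$ is not positive, and the product has more than $N$ interacting factors. Nevertheless, the following holds.

\begin{proposition}[{\bf Positivity}]\label{positive}
If $c_2$ is a sufficiently small constant, then $Q_t$ is a probability density on $\R^\Lambda$ for every $t$ and $N$.
\end{proposition}
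\begin{proof}
By \eqref{centered}, $\int Q_t=W_t(1)=1$. To prove positivity, fix $t$ and $\xi$, and abbreviate $f_k=f_k(x;\xi_k)$. For $U\subset\Lambda$, the polynomial $\prod_{l\in U}f_l$ has degree at most $m|U|$, and its coefficients have absolute sum at most $(C\eta)^{|U|}$. By Lemma \ref{dual} (ii),
\begin{equation}\label{activity}
\Big|W_t\Big(\prod_{l\in U}f_l\Big)\Big|\le(C_1c_2)^{|U|},
\end{equation}
where $C_1$ does not depend on $c_2$.

Join two sites when their windows intersect, and let $\overline U$ consist of $U$ and its neighbors. Then $|\overline U|\le R|U|$ with $R:=(12m+1)^D$. A given site lies in at most $R^{2j}$ connected sets of size $j$, since each is covered by a walk around a spanning tree.

Put $\Xi(S):=W_t(\prod_{l\in S}(1+f_l))$, so that $\Xi(\emptyset)=1$. We prove by induction on $|S|$ that
\begin{equation}\label{induct}
\Xi(S)\ge\tfrac12\,\Xi(S\setminus\{k\})>0\qquad\text{for all }k\in S.
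\end{equation}
Expand the product as a sum over subsets of $S$. Group the subsets that contain $k$ according to the connected component $U$ of $k$. The rest of such a subset is an arbitrary subset of $S\setminus\overline U$, so Lemma \ref{dual} (i) gives
\[
\Xi(S)=\Xi(S\setminus\{k\})+\sum_{\substack{k\in U\subset S\\U\text{ connected}}}W_t\Big(\prod_{l\in U}f_l\Big)\,\Xi(S\setminus\overline U).
\]
Repeated use of the induction hypothesis shows that $0<\Xi(S\setminus\overline U)\le2^{R|U|}\,\Xi(S\setminus\{k\})$. By \eqref{activity}, the absolute value of the sum is at most
\[
\Xi(S\setminus\{k\})\sum_{j\ge1}(R^22^RC_1c_2)^j\le\tfrac12\,\Xi(S\setminus\{k\}),
\]
provided that $R^22^RC_1c_2\le\frac13$. This proves \eqref{induct}, and hence $\Xi(\Lambda)>0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{hidden}]
Let $A:=c_3\tau^s/\log N$. We define two laws $\PP_0$ and $\PP_1$. Under both, $(t,\mathcal D)$ is drawn as above, $\xi$ is independent of $\mathcal D$ given $t$, and the observations are generated by \eqref{data}. They differ as follows:
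\begin{align*}
\PP_0:&\quad \xi\mid t\ \text{ has density }\textstyle\prod_kq(\xi_k),&&H=A\textstyle\sum_k\xi_k\chi_k;\\
\PP_1:&\quad \xi\mid t\ \text{ has density }Q_t,&&H=A\textstyle\sum_k(\xi_k+\eta k_1)\chi_k.
\end{align*}
Given $(t,\xi)$, the states are IID with density $\rho_t$. Thus both laws are mixtures of the experiments in the theorem.

\noindent{\bf Step 1: The observations have almost the same law.}
Suppose that $\n$ is sparse. By Lemma \ref{dual} (iii) and \eqref{interp}, the conditional density of $\xi$ given $\mathcal D$ under $\PP_1$ is
\begin{equation}\label{shift}
\E[Q_t(\xi)\mid\mathcal D]=\prod_k\big(1+f_k(\n;\xi_k)\big)q(\xi_k)=\prod_kq\big(\xi_k-\eta\gamma_k(\n)\big).
\end{equation}
So, given $\mathcal D$, the law of $H$ under $\PP_1$ is the law of $H+A\eta G_{\n}$ under $\PP_0$. By Lemma \ref{stair}, adding $A\eta G_{\n}$ changes no observation. Since $\mathcal D$ has the same law under $\PP_0$ and $\PP_1$, \eqref{sparse} shows that the two laws of the data are within $\frac1{20}$ in total variation.

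\noindent{\bf Step 2: The Hamiltonians are admissible.}
Let $T$ be the event $\max_k|\xi_k|\le4\log N$. Since $|\Lambda|\le CN^2$, IID variables with density $q$ are all bounded by $3\log N$ with probability $1-O(1/N)$. By \eqref{sparse} and \eqref{shift}, $\PP_j(T^c)\le\frac1{15}$ for $j=0,1$ and large $N$.

On $T$, the $C^s$ norm of $A\sum_k\xi_k\chi_k$ is at most $Cc_3$. The function $g:=\sum_kk_1\chi_k$ satisfies $|g(\z)-z_1/\tau|\le1$ on $\Omega$. Its derivatives of order $j\ge1$ are $O(\tau^{-j})$, because a constant may be subtracted locally from its coefficients. As $s>1$, we get $\|A\eta g\|_{C^s}\le Cc_3$. Hence $H\in\mathcal F_s$ on $T$ under both laws, if $c_3$ is small.

\noindent{\bf Step 3: The Hamiltonians are far apart.}
Put $\beta:=A\eta/(16\tau)$. Since $m\theta<1$, the ratio $\eta/\tau$ grows as a power of $N$, so $A\log N=o(\beta)$. On $T$ and for large $N$, we have
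\begin{align*}
\|H\|_\circ&\le4A\log N\le\beta&&\text{under }\PP_0,\\
\|H\|_\circ&\ge\frac{A\eta}{\sqrt{12}\,\tau}-5A\log N\ge3\beta&&\text{under }\PP_1,
\end{align*}
where we used $\|z_1\|_\circ=1/\sqrt{12}$. Applying Step 1 to the event $\|\widehat H\|_\circ\ge2\beta$ gives
\[
\sum_{j=0}^1\PP_j\big(T\cap\{\|\widehat H-H\|_\circ\ge\beta\}\big)\ge1-\tfrac1{20}-\tfrac2{15}>\tfrac23 .
\]
Some admissible pair $(H,\rho_t)$ therefore gives an error of at least $\beta$ with probability at least $\frac13$. Finally, $\beta\ge c\,\tau^{s-1+m\theta}/\log N$, which is the claimed bound.
\end{proof}

\begin{remark}\normalfont
{\bf (i)} The loss does not come from misspecification. For integer $s\ge d+2$, the elements of $\mathcal F_s$ extend to a bounded subset of the Sobolev RKHS $W^{s,2}(\R^D)$.

\noindent{\bf (ii)} A polynomial loss survives for H\"older densities. With $m=\lceil2s-2\rceil$ and $\theta=1/(4s)$, we have $(1+\frac1m)(s-1+m\theta)<s$. For exact observations, the known-density exponent is thus unattainable even over a small ball of $C^{1/(4s)}$ around the uniform density.

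\noindent{\bf (iii)} Step 3 also separates the values of $H(\z)-H(\z')$ for fixed states with $z_1\ne z_1'$. Since the coordinates can be permuted, the same lower bound holds for the energy difference between any two distinct fixed states.
\end{remark}

\section{A lower bound valid for every kernel}\label{barrier}

We now show that a better kernel cannot replace the second scale in Theorem \ref{twoscale}. To keep its variance small, the estimator must ignore some oscillating mode. A density that oscillates in step with that mode turns it into a spurious large-scale slope.

\begin{theorem}[{\bf Limit of the structure-preserving kernel estimator}]\label{allkernels}
Fix $\sigma>0$. For every stable sequence $(K_N,\lambda_N)$,
\[
\liminf_{N\to\infty}\ N^{\frac{s-1}{2s+2d-4}}\ \sup_{\rho\in\mathcal P}\mathcal R(\widehat h_{\lambda_N,N},\rho)>0 .
\]
If $s>2$ and $K$ is a fixed Sobolev kernel of order $r\ge d+2$, the conclusion holds for every deterministic sequence $\lambda_N>0$.
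\end{theorem}

\begin{proof}
Let $L:=\lceil N^{1/(2s+D-4)}\rceil$, and let $e_N$ be the supremum in the statement. Suppose that $e_N=o(L^{1-s})$ along a subsequence, to which we restrict from now on. By stability and Lemma \ref{sampling} (i)--(ii), for any sequence of densities in $\mathcal P$ and any uniformly bounded sequence of fields $v$,
\begin{equation}\label{transfer}
\|S_Nv-S_\rho v\|_\lambda\longrightarrow0\quad\text{in probability.}
\end{equation}
We write $S_1$ for the population fit with $\rho=1$, and $\mathbf e:=(1,0,\dots,0)$.

\noindent{\bf Step 1: The lowest mode is fitted at no cost.}
Let $\rho=1$. The field $v_{\mathbf e}$ is a fixed multiple of the gradient of an element of $\mathcal F_s$. Since $e_N\to0$, \eqref{biasvar} and \eqref{parseval} give $\ell_{\mathbf e}(S_Nv_{\mathbf e})\to1$ in mean square. By \eqref{transfer}, the deterministic function $\varphi:=S_1v_{\mathbf e}$ satisfies $\ell_{\mathbf e}(\varphi)\to1$. Its defining equation gives $\|\varphi\|_\lambda^2=\ell_{\mathbf e}(\varphi)$, and therefore
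\begin{equation}\label{cheap}
\|\nabla\varphi-v_{\mathbf e}\|_2^2+\lambda\|\varphi\|_{\HK}^2=1-\ell_{\mathbf e}(\varphi)\longrightarrow0 .
\end{equation}

\noindent{\bf Step 2: Some mode of frequency about $L$ is ignored.}
Keep $\rho=1$. By \eqref{biasvar} and \eqref{parseval}, one of the $L^D$ indices $k\in\{L,\dots,2L-1\}^D$ satisfies
\[
N\,\E[\ell_k(\zeta_N)^2]\le C\sigma^{-2}NL^{2-D}e_N^2\longrightarrow0 .
\]
Lemma \ref{sampling} (iv) then gives $\ell_k(S_Nv_k)\to0$ in mean square, and \eqref{transfer} gives $\ell_k(S_1v_k)\to0$. But $S_1v_k$ is the Riesz representative of $\ell_k$ for the norm $\|\cdot\|_\lambda$. Hence
\begin{equation}\label{ignored}
\|\ell_k\|_{\lambda,*}^2=\ell_k(S_1v_k)\longrightarrow0 .
\end{equation}

\noindent{\bf Step 3: The density transfers this mode to the lowest one.}
Put $w:=v_k\cdot v_{\mathbf e}$ and $M:=4^d$. Then $|w|\le M$ and $\int w=0$. Since $k_1\ge2$, direct integration gives $\int w^2=k_1^2/|k|^2\ge1/(4D)$. Let
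\[
\delta:=\frac1{16DM^2},\qquad\rho:=1+\delta w\in\mathcal P,\qquad u:=S_\rho v_k .
\]
The equation for $u$ reads
\begin{equation}\label{normal}
E_\rho(u,g)=\ell_k(g)+\delta\int_\Omega w\,v_k\cdot\nabla g,\qquad g\in\HK.
\end{equation}
Taking $g=u$ and using \eqref{ignored}, we get $\|u\|_\lambda\le2M\delta+o(1)$. Taking $g=\varphi$ in \eqref{normal} and using \eqref{cheap} and \eqref{ignored}, we get
\[
\ell_{\mathbf e}(u)+\delta\int_\Omega w\,\nabla u\cdot v_{\mathbf e}=\delta\int_\Omega w^2+o(1).
\]
It follows that
\begin{equation}\label{slope}
\ell_{\mathbf e}(u)\ge\frac\delta{4D}-2M^2\delta^2-o(1)=\frac\delta{8D}-o(1).
\end{equation}
On the other hand, $H:=cL^{1-s}\phi_k/(\pi|k|)$ belongs to $\mathcal F_s$ for small $c$. It satisfies $\nabla H=cL^{1-s}v_k$ and $\ell_{\mathbf e}(H)=0$. When the states have density $\rho$, \eqref{biasvar} gives
\[
\E[\ell_{\mathbf e}(S_Nv_k)^2]\le CL^{2s-2}e_N^2\longrightarrow0 .
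\]
By \eqref{transfer}, $\ell_{\mathbf e}(u)\to0$. This contradicts \eqref{slope} and proves the first assertion.

\noindent{\bf Step 4: Sobolev kernels.}
Assume again that $e_N=o(L^{1-s})$, and put $\lambda_N':=\max\{\lambda_N,L^{2-2r}\}$. The leverage decreases with $\lambda$, so Lemma \ref{leverage} gives $\lev(K,\lambda'_N)\le CL^D$. Since $s>2$, the sequence $(K,\lambda_N')$ is stable.

Step 2 uses only stability and the bound on the variance, and the variance does not increase when $\lambda_N$ is replaced by $\lambda_N'$. So \eqref{ignored} holds for $\lambda_N'$. Let $g$ be $\phi_k/(\pi|k|)$ times a fixed smooth cutoff equal to one on $\Omega$. Then $\ell_k(g)=1$, and $\|g\|_\lambda\le C$ for $\lambda=L^{2-2r}$. Hence $\lambda_N'>L^{2-2r}$ for large $N$. It follows that $\lambda_N=\lambda_N'$ is stable along the subsequence, and Steps 1--3 give a contradiction.
\end{proof}

The exponent $\frac{s-1}{2s+2d-4}$ is smaller than $\frac{s}{2s+2d-2}$ exactly when $d\ge2$, and smaller than $\frac{s-1}{2d}$ exactly when $s>2$. Theorems \ref{hidden} and \ref{allkernels}, with Proposition \ref{single}, complete the table in the introduction.

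\section{Conclusion}

For exact observations, the estimator of \cite{HOY} with a Sobolev kernel and very weak regularization has the optimal exponent, and a better exponent requires information about the sampling density. For fixed noise, $d\ge2$, and $s>2$, the estimator can be improved by a power of $N$. No stable choice of kernel and regularization achieves this improvement, but combining two regularization levels does.

Some questions remain open. We have not identified the subpolynomial factors in Theorem \ref{main}. For $\theta>0$, we do not claim that Theorem \ref{hidden} is sharp. Finally, Theorem \ref{allkernels} does not cover kernels or regularization parameters selected from the data, although Theorem \ref{hidden} does.

\appendix
\section{Auxiliary results}

\begin{theorem}[Matrix Bernstein inequality, Theorem 7.7.1 in \cite{Tropp}]\label{bernstein}
Let $Y_i$ be finitely many independent centered symmetric random matrices with $\lambda_{\max}(Y_i)\le R$, and let $\sum_i\E Y_i^2\preceq V$. For $y\ge\|V\|^{1/2}+R/3$,
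\[
\PP\Big(\lambda_{\max}\Big(\sum_iY_i\Big)\ge y\Big)\le\frac{4\operatorname{Tr}V}{\|V\|}\exp\Big(-\frac{y^2/2}{\|V\|+Ry/3}\Big).
\]
\end{theorem}

\begin{lemma}[Assouad's lemma, Theorem 2.12 in \cite{Tsy}]\label{assouad}
Let $P_\omega$, $\omega\in\{0,1\}^M$, be probability measures whose total variation distance is at most $\frac12$ whenever their indices differ in one coordinate. Then every estimator of $\omega$ has expected Hamming error at least $M/4$ for some $\omega$.
\end{lemma}

\section{Deferred proofs}

\subsection{Proof of Lemma \ref{sampling}}\label{pf-sampling}
\begin{proof}
{\bf (i)} We may assume that $\lev>0$ and that $N/\lev$ exceeds a large constant. Give a finite-dimensional subspace of $\HK$ the inner product $E_\rho$. The form $\nabla g(\Z^{(i)})\cdot\nabla h(\Z^{(i)})$ is represented there by a positive semidefinite matrix $T_i$ of rank at most $D$ and norm at most $2\lev$. Its mean satisfies $\Sigma:=\E T_i\preceq I$.

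Apply Theorem \ref{bernstein} with $Y_i=\Sigma-T_i$, $R=2\lev$, $y=N/2$, and $V=2N\lev(\Sigma+P)$, where $P$ is any rank-one orthogonal projection. We have $2N\lev\le\|V\|\le4N\lev$ and $\operatorname{Tr}V/\|V\|\le2D\lev+1$. Outside an event of the stated probability, it follows that $E_N(g,g)\ge\frac12E_\rho(g,g)\ge\frac14\|g\|_\lambda^2$ on the subspace. The bound does not depend on the subspace. Since $\HK$ is separable, the claim follows by taking increasing subspaces with dense union.

{\bf (ii)} On $\mathcal E$, any solution of $E_N(u,\cdot)=\ell$ satisfies $\|u\|_\lambda\le4\|\ell\|_{\lambda,*}$. With $f:=v-\nabla S_\rho v$,
\[
E_N(S_Nv-S_\rho v,g)=\langle f,\nabla g\rangle_N-\int_\Omega\rho\,f\cdot\nabla g .
\]
The right-hand side is an average of IID centered functionals of $g$. The mean square of its dual norm is at most $(\lev/N)\int\rho|f|^2$. Comparing the penalized risk of $S_\rho v$ with that of $0$ gives $\int\rho|f|^2\le2\|v\|_2^2$.

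{\bf (iii)} The first bound follows in the same way from the equation for $\zeta_N$. For the second, let $u_k$ solve $E_N(u_k,\cdot)=\ell_k$. Then $\ell_k(\zeta_N)=\frac1N\sum_i\varepsilon^{(i)}\cdot\nabla u_k(\Z^{(i)})$, so
\begin{equation}\label{condvar}
N\,\E[\ell_k(\zeta_N)^2\mid\Z^{(1)},\dots,\Z^{(N)}]=\langle\nabla u_k,\nabla u_k\rangle_N .
\end{equation}
On $\mathcal E$, this is at most $E_N(u_k,u_k)=\ell_k(u_k)\le\|u_k\|_\lambda\le4$.

{\bf (iv)} We have $\ell_k(S_Nv)=\langle v,\nabla u_k\rangle_N$, so the inequality follows from \eqref{condvar} and the Cauchy--Schwarz inequality. Let $B_N$ be the positive operator on $\HK$ that represents $\langle\nabla g,\nabla h\rangle_N$, and identify $\ell_k$ with its representative in $\HK$. Then \eqref{condvar} equals $\langle B_N(B_N+\lambda)^{-2}\ell_k,\ell_k\rangle_{\HK}$, which is nonincreasing in $\lambda$.
\end{proof}

\subsection{Proof of Proposition \ref{single}}\label{pf-single}
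\begin{proof}
Extend $H$ to $\R^D$ with bounded $C^s$ norm and support in a fixed ball. Convolve it at scale $b$ with a smooth compactly supported mollifier whose moments of orders $1,\dots,r$ vanish. The resulting function $H_b$ satisfies $\|\nabla(H-H_b)\|_\infty\le Cb^{s-1}$ and $\|H_b\|_{\HK}\le Cb^{s-r}$. The difference $u:=S_N\nabla H-H_b$ solves
\[
E_N(u,g)=\langle\nabla(H-H_b),\nabla g\rangle_N-\lambda\langle H_b,g\rangle_{\HK}.
\]
Taking $g=u$ gives $E_N(u,u)\le Cb^{2s-2}$.

By Lemma \ref{leverage}, $\lev\le Cb^{-D}\le CN/\log^2N$. The contribution of the event $\mathcal E$ to \eqref{three} is therefore bounded as claimed, by the definition of $\mathcal E$ and Lemma \ref{sampling} (iii). On $\mathcal E^c$, use the bounds $\|g\|_\lambda^2\le C\lambda^{-1}E_N(g,g)$ and $E_N(\zeta_N,\zeta_N)\le\frac1N\sum_i|\varepsilon^{(i)}|^2$. Here $\lambda^{-1}$ is at most a power of $N$, while $\PP(\mathcal E^c)\le CNe^{-c\log^2N}$ and $\mathcal E$ is independent of the noise. This contribution is negligible, which proves \eqref{three}.

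For the last assertion, use \eqref{biasvar}, split $\zeta_N=\Pi_b\zeta_N+(I-\Pi_b)\zeta_N$, and apply \eqref{parseval} and \eqref{proj}.
\end{proof}

\subsection{Proof of Proposition \ref{classical}}\label{pf-assouad}
\begin{proof}
Let $\tau:=1/\lceil2/b_0\rceil$, and fix a nonzero $\psi\in C_c^\infty((0,1)^D)$ with mean zero. Index the $\tau^{-D}$ grid cubes of $\Omega$ by $k$. For small $c$, the functions $H_\omega:=c\tau^s\sum_k\omega_k\psi(\cdot/\tau-k)$, $\omega_k\in\{0,1\}$, belong to $\mathcal F_s$.

Changing one $\omega_k$ affects only the observations in one cube, so it changes the law of the data by at most $N\tau^D$ in total variation. If $\sigma>0$, the Kullback--Leibler divergence is also at most $Cc^2N\tau^{2s+D-2}/\sigma^2$. By the definition of $b_0$ and Pinsker's inequality, one of these bounds gives total variation at most $\frac12$.

Each differing coordinate contributes a fixed multiple of $\tau^{2s+D}$ to $\|H_\omega-H_{\omega'}\|_\circ^2$, and a fixed multiple of $\tau^{2s+D-2}$ to $\|X_{H_\omega}-X_{H_{\omega'}}\|_2^2$. Both claims follow by applying Lemma \ref{assouad} to the index of the member of the family nearest to the estimator.
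\end{proof}

\subsection{Proof of Lemma \ref{stair}}\label{pf-stair}
\begin{proof}
Distances in $\Lambda$ are measured by $|\cdot|_\infty$. Call $l$ occupied if $n_l\ge1$, and let $O(\n)$ be the set of sites within distance one of an occupied site. Divide $O(\n)$ into connected components, with sites at distance one regarded as adjacent. For $k\in O(\n)$, put
\[
\Gamma_k(\n):=\min\{l_1:\ l\text{ is in the component of }k\}-k_1,
\]
and put $\Gamma_k(\n):=0$ otherwise. Define $\gamma_k(\n):=\Gamma_k(\n1_{B_k})$. Every site of $O(\n1_{B_k})$ is within distance $3m+1$ of $k$, so $|\gamma_k|\le3m+1$.

Let $\n$ be sparse. The occupied sites of a component are linked by steps of length at most three. If there were more than $m$ of them, some $m+1$ would lie in one window, contrary to sparsity. Hence, for $k\in O(\n)$, all occupied sites of its component are within distance $1+3(m-1)$ of $k$, and so belong to $B_k$. Deleting the counts outside $B_k$ therefore leaves this component unchanged. For $k\notin O(\n)$, both $\gamma_k$ and $\Gamma_k$ vanish. Thus $\gamma_k(\n)=\Gamma_k(\n)$ for all $k$.

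Near $\Z^{(i)}$, only the $\chi_l$ with $|l-I_i|_\infty\le1$ can be nonzero. These sites lie in one component, so the coefficients $l_1+\gamma_l(\n)$ coincide. Since the $\chi_l$ sum to one, $G_{\n}$ is constant in a neighborhood of $\Z^{(i)}$ in $\Omega$.
\end{proof}

\subsection{Proof of Lemma \ref{dual}}\label{pf-dual}
\begin{proof}
Consider first one site. Write $t=1+\delta u$, and let $\langle\cdot\rangle$ denote the average over $u$ uniform on $[-1,1]$. For $0\le j\le m$, let $w_j$ be the polynomial in $u$ of degree at most $m$ such that
\[
\langle w_ju^i\rangle=\delta^{-j}\binom ij\langle t^ju^{i-j}\rangle,\qquad i=0,\dots,m,
\]
where the right-hand side is zero for $i<j$. The Gram matrix of $1,u,\dots,u^m$ is invertible and does not depend on $\delta$. Hence $w_j$ exists and is unique, $w_0=1$, and $|w_j|\le C\delta^{-j}$ on $[-1,1]$. For $0\le n\le m$, expanding $t^n=(1+\delta u)^n$ gives
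\begin{equation}\label{binom}
\langle w_jt^n\rangle=\sum_{i=j}^n\binom ni\binom ij\big\langle t^j(\delta u)^{i-j}\big\rangle=\binom nj\langle t^n\rangle .
\end{equation}

For a polynomial $P$ in one variable, put $W_t(P):=\sum_{j=0}^mw_j\,\Delta^jP(0)$, where $\Delta$ is the forward difference. Then $W_t(1)=1$. By \eqref{binom} and Newton's formula,
\[
\frac{\langle W_t(P)\,t^n\rangle}{\langle t^n\rangle}=\sum_{j=0}^n\binom nj\Delta^jP(0)=P(n),\qquad0\le n\le m .
\]
For $P=x^i$ with $i\ge1$, the number $\Delta^jP(0)$ counts the surjections from $i$ points onto $j$ points. It vanishes for $j>i$ and is at most $m^i$ for $j\le m$. Therefore $|W_t(x^i)|\le(C/\delta)^i$.

For several sites, put $W_t(x^\alpha):=\prod_kW_{t_k}(x^{\alpha_k})$ and extend linearly. Properties (i) and (ii) are immediate. Property (iii) follows for monomials from \eqref{posterior}, since sparsity implies $n_k\le m$ for all $k$, and then for all polynomials by linearity.
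\end{proof}

\end{document}
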